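# Allometric extension for subsets of the response variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The painted turtle carapace data conform to allometric extension in two variables but not in three. This study asks for how many subsets of $p$ response variables the regression direction can be parallel to the leading principal eigenvector. The answer is governed by the minor eigenvalues. Suppose that every variable responds to the covariates and that parallelism holds for the full vector. Then it holds for all subsets if and only if the minor eigenvalues coincide. If they are distinct and $p$ is large, the greatest possible number of parallel subsets is the Sperner number $\binom{p}{\lfloor p/2\rfloor}$, up to an additive term of at most $3p/2$. We obtain the corresponding sharp bound for general multiplicities, and show that every covariance matrix that comes close to it has one explicit form. We also bound the angles for the remaining subsets and derive consequences for tests of parallelism.

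keywords: allometric extension; Littlewood–Offord problem; minor eigenvalues; principal submatrix; variable selection

## 1 Introduction

A morphometric study records only some of the measurements that could be taken on a specimen, yet its conclusions are usually read as statements about the organism. One such conclusion is allometric extension: groups differ along the direction in which individuals within a group vary most. This conclusion can depend on the measurements selected. For the painted turtles of Jolicoeur and Mosimann (1960), Bartoletti et al. (1999) accepted it for carapace length and width, and rejected it once height was added. Tsukuda and Matsuura (2026) questioned this outcome, because narrow gaps between minor eigenvalues disturb Wald-type inference. In the regression model of Tarpey and Ivey (2006), they constructed a test that does not use the minor eigenvectors, and they reached the same two verdicts. This leaves a question about the population itself: for how many subsets of the variables can allometric extension hold?

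Several earlier results are related to this question. Kurata et al. (2008) studied allometric extension under conditioning on the sign of the first principal component, which selects specimens rather than variables. Berner (2011) showed, with simulated and real data, that size correction by principal component analysis produces artifacts, especially when the traits are few and their variances unequal. Deleting variables is also an instance of Rayleigh–Ritz approximation, for which Sleijpen et al. (2003) gave optimal upper bounds on the error of the leading eigenvector. Such bounds do not say whether an error must occur. To our knowledge, the constraints that different subsets impose on each other have not been studied.

This study shows that the minor eigenvalues determine how widely parallelism can hold. When they coincide, parallelism passes from the full vector to every subset. When they are distinct, it fails for all but a proportion $O(p^{-1/2})$ of the subsets. Since a subset of size $k$ imposes $k-1$ equations, one might expect an exponentially small proportion. However, there are covariance matrices for which all these equations collapse to a single subset-sum equation, and they attain the order $p^{-1/2}$. Our main theorem states that, for large $p$, no other matrices come close to the maximum. This determines the maximal proportion up to an exponentially small remainder.

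The proof draws on Littlewood–Offord theory, specifically the inequalities of Erdős (1945), Halász (1977), and Odlyzko (1988). Reducing a problem of this type to matrices of low rank is familiar from the quadratic Littlewood–Offord problem; see Kwan and Sauermann (2020). Parallelism is a quartic condition on the indicator vector of the subset, but general inequalities for polynomials (Meka et al., 2016) give neither the sharp constant nor the extremal matrices. The additional step here uses the symmetry of the covariance matrix to turn a bound on eigenvalue multiplicities into a linear equation with many nonzero coefficients.

## 2 Problem setting

Let $p\ge3$. We work with the rank-one regression model

$$
\boldsymbol y_i=\boldsymbol\mu+(\boldsymbol\alpha^\top\boldsymbol x_{n,i})\boldsymbol\beta+\boldsymbol e_i\quad(i=1,\dots,n),\qquad \boldsymbol e_1,\dots,\boldsymbol e_n\stackrel{\mathrm{i.i.d.}}{\sim}\mathrm N_p(\boldsymbol 0,\boldsymbol\Sigma),
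$$

where $\boldsymbol X_n=(\boldsymbol x_{n,1},\dots,\boldsymbol x_{n,n})^\top$ is a centered non-stochastic $n\times q$ design and $\|\boldsymbol\beta\|=1$. The eigenvalues of $\boldsymbol\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p$, with orthonormal eigenvectors $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_p$. Throughout, **every entry of $\boldsymbol\beta$ is nonzero**. We write $m_i=\beta_i^2$ and $[p]=\{1,\dots,p\}$, and $\circ$ denotes the entrywise product.

For a nonempty $J\subset[p]$, the variables in $J$ follow a model of the same type, with regression direction $\boldsymbol\beta_J$ and covariance matrix $\boldsymbol\Sigma_{JJ}$. The hypothesis of allometric extension for these variables is

$$
\mathcal H_J:\ \text{the largest eigenvalue of }\boldsymbol\Sigma_{JJ}\text{ is simple and has eigenvector }\boldsymbol\beta_J .
$$

We write $\mathcal H_0$ for $\mathcal H_{[p]}$ and define

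$$
\mathcal A=\{J\ne\emptyset:\mathcal H_J\text{ holds}\},\qquad
\mathcal E=\{J\ne\emptyset:\boldsymbol\beta_J\text{ is an eigenvector of }\boldsymbol\Sigma_{JJ}\}.
$$

Thus $\mathcal A\subset\mathcal E$, and both families make sense for any real symmetric matrix. Our upper bounds are proved for $\mathcal E$ and our lower bounds for $\mathcal A$.

To measure departures from $\mathcal H_J$, let $\theta_J\in[0,\pi/2]$ be the angle between $\boldsymbol\beta_J$ and the leading eigenspace of $\boldsymbol\Sigma_{JJ}$, and let

$$
\Delta_J=\min_{\lambda\in\mathbb R}\|\boldsymbol\Sigma_{JJ}\boldsymbol\beta_J-\lambda\boldsymbol\beta_J\| .
$$

Taking $\lambda$ to be the largest eigenvalue of $\boldsymbol\Sigma_{JJ}$ gives

$$
\Delta_J\le(\lambda_1-\lambda_p)\|\boldsymbol\beta_J\|\sin\theta_J. \tag{1}
$$

**Lemma 2.1.** *Adding $\sigma\boldsymbol I_p+\tau\boldsymbol\beta\boldsymbol\beta^\top$ to a symmetric matrix changes neither $\mathcal E$ nor any $\Delta_J$. For all sufficiently large $\sigma$ and $\tau$, the resulting matrix is positive definite and satisfies $\mathcal A=\mathcal E$.*

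Section 3 determines when $\mathcal A$ contains every subset, and Section 4 determines how large it can be under a bound on the multiplicities. Section 5 treats angles and tests. We return to the turtles in Section 6 and conclude in Section 7. All proofs are in the Appendix.

*Remark 1.* The condition on $\boldsymbol\beta$ is natural when all measurements grow with size, and it cannot be dropped. If $\boldsymbol\beta=(1,0,\dots,0)^\top$ and $\boldsymbol\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1>\lambda_2$, then $\mathcal H_J$ holds for every $J\ni1$, whatever the minor eigenvalues are.

## 3 Parallelism for all subsets

It is well known that the one-factor structure $\sigma\boldsymbol I_p+\tau\boldsymbol\beta\boldsymbol\beta^\top$ is preserved when variables are deleted. The following theorem gives a converse and the number of subsets needed for it.

**Theorem 3.1.** *The following are equivalent.*

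- *(a) $\mathcal H_J$ holds for every nonempty $J$.*
- *(b) $\mathcal H_0$ holds, and $\mathcal H_{[p]\setminus\{l\}}$ holds for at least $p-1$ indices $l$.*
- *(c) $\mathcal H_0$ holds and $\lambda_2=\dots=\lambda_p$.*

*If $m_1,\dots,m_p$ are distinct, they are also equivalent to the following.*

- *(d) $\mathcal H_0$ holds, and $\mathcal H_J$ holds for every pair $J$.*

*No family of fewer than $p$ hypotheses $\mathcal H_J$ implies (a).*

*Remark 2.* The hypothesis $\mathcal H_0$ cannot be omitted from (b) or (d); see Remark 3.

## 4 The number of parallel subsets

We first describe matrices with many parallel subsets. For real numbers $\sigma,\tau,\eta,\kappa,t$ with $(\eta,\kappa)\ne(0,0)$ and a nonconstant vector $\boldsymbol u\in\mathbb R^p$, consider

$$
\Sigma_{ij}=\beta_i\beta_j\{\tau+\eta(u_i+u_j)+\kappa u_iu_j\}+(\sigma-tu_i)\,1\{i=j\}. \tag{2}
$$

**Lemma 4.1.** *Let $\boldsymbol\Sigma$ have the form (2), and put $a_j=m_j(\eta+\kappa u_j)$. A nonempty $J$ belongs to $\mathcal E$ if and only if $\sum_{j\in J}a_j=t$ or $\boldsymbol u$ is constant on $J$.*

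*Remark 3.* Let the $m_j$ be distinct, and take $\eta=0$, $\kappa=1$, $u_j=1/m_j$, $t=k\in\{2,\dots,p\}$, and $\sigma,\tau$ large. Then $\mathcal A$ consists exactly of the singletons and the subsets of size $k$. For $k=p-1$, parallelism fails for the full vector and is restored by deleting any one variable. For $k=p$, it holds for the full vector and for no other subset with two or more variables.

Let

$$
\rho_k=2^{-k}\binom{k}{\lfloor k/2\rfloor}.
$$

This sequence is nonincreasing, $\rho_k=\rho_{k+1}$ for odd $k$, and $\rho_k\sim\{2/(\pi k)\}^{1/2}$.

**Assumption 1.** The matrix $\boldsymbol\Sigma$ is real symmetric, and each of its eigenvalues has multiplicity at most $\nu$. We put $r=p-\nu$.

**Theorem 4.2.** *There is an absolute constant $r_0$ with the following property. If Assumption 1 holds with $r\ge r_0$ and $|\mathcal E|\ge0.9\,\rho_r2^p$, then $\boldsymbol\Sigma$ has the form (2).*

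This reduces the counting problem to subset sums. Define

$$
N_1=2^p\rho_{r-1}+\frac{p(2^{\nu+1}-1)}{\nu+1},\qquad
N_0=2^p\rho_{r+1}+\frac{p(2^{\nu+1}-1)}{\nu+1}.
$$

Since $p\le r(\nu+1)$, the common second term is at most a proportion $r2^{1-r}$ of all $2^p$ subsets. We may and do take $r_0\ge10$.

**Theorem 4.3.** *Let Assumption 1 hold with $r\ge r_0$.*

- *(i) $|\mathcal E|\le N_1$.*
- *(ii) If $[p]\in\mathcal E$, in particular under $\mathcal H_0$, then $|\mathcal E|\le N_0$.*

*Both leading terms are attained for every $\boldsymbol\beta$ with distinct $m_1,\dots,m_p$. That is, among the positive-definite matrices satisfying Assumption 1, there is one with $|\mathcal A|\ge2^p\rho_{r-1}$, and there is one satisfying $\mathcal H_0$ with $|\mathcal A|\ge2^p\rho_{r+1}$.*

Taking $\nu=1$ gives the following.

**Corollary 4.4.** *For $p>r_0$, the maximum of $|\mathcal A|$ over all models satisfying $\mathcal H_0$ and $\lambda_2>\dots>\lambda_p$ satisfies*

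$$
\binom{p}{\lfloor p/2\rfloor}\le\max|\mathcal A|\le\binom{p}{\lfloor p/2\rfloor}+\frac{3p}{2}.
$$

*Remark 4.* In the extremal examples, $\sigma$ and $\tau$ may be arbitrarily large. Hence the bounds remain sharp among matrices with a dominant first eigenvalue and relatively narrow minor gaps, which is the usual situation in allometry.

## 5 Angles and tests for subsets

The results of Section 4 extend to approximate parallelism, with eigenvalue gaps in place of multiplicities. Let

$$
\delta_\nu=\min_{1\le k\le p-\nu}(\lambda_k-\lambda_{k+\nu}).
$$

**Theorem 5.1.** *Let $\nu\ge1$ and $p-\nu\ge r_0$. There is a constant $K>0$, depending only on $\boldsymbol\beta$, such that*

$$
(\lambda_1-\lambda_p)\sin\theta_J\ge K\delta_\nu
$$

*for all nonempty $J$ with at most $N_1$ exceptions. Under $\mathcal H_0$ there are at most $N_0$ exceptions.*

We apply this to the test of Tsukuda and Matsuura (2026), computed from the variables in $J$, where $|J|\ge2$. Its statistic is

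$$
T_{n,J}=n\|\hat{\boldsymbol\gamma}_{1,J}(1)-\hat{\boldsymbol\gamma}_{1,J}(0)\|^2 .
$$

The two vectors are the leading unit eigenvectors of the residual and regression sum-of-squares matrices, signed to have a nonnegative inner product. The test rejects when $T_{n,J}$ exceeds the upper $\alpha_0$-quantile of

$$
\sum_{k=2}^{|J|}\left\{\frac{\hat\lambda_{1,J}}{(\hat\lambda_{1,J}-\hat\lambda_{k,J})^2}+\frac1{\hat c_J}\right\}\hat\lambda_{k,J}\,\chi^2_{1,k}. \tag{3}
$$

Here the $\chi^2_{1,k}$ are independent $\chi^2(1)$ variables, the $\hat\lambda_{k,J}$ are the eigenvalues of the residual covariance matrix, and $\hat c_J$ is their consistent estimator of $\|\boldsymbol\beta_J\|^2\lim n^{-1}\|\boldsymbol X_n\boldsymbol\alpha\|^2$.

**Assumption 2.** As $n\to\infty$, the quantities $p,q,\boldsymbol\beta$ and $\boldsymbol\alpha\ne\boldsymbol 0$ are fixed, and $n^{-1}\boldsymbol X_n^\top\boldsymbol X_n$ has a positive-definite limit. The matrix $\boldsymbol\Sigma$ may depend on $n$ and satisfies $\mathcal H_0$. It converges to a positive-definite matrix, every principal submatrix of which has a simple largest eigenvalue.

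By Perron's theorem, the last condition holds if the limiting covariances are all positive.

**Corollary 5.2.** *Let Assumption 2 hold.*

- *(i) If $p-\nu\ge r_0$ and $n^{1/2}\delta_\nu\to\infty$, then with probability tending to one, at most $N_0$ subsets escape rejection.*
- *(ii) If $\lambda_1$ and $\lambda_p$ do not depend on $n$ and $n^{1/2}(\lambda_2-\lambda_p)\to0$, then the rejection probability tends to $\alpha_0$ for every subset.*

The next result has explicit constants and holds for every $p$. For $k\ge2$, let $\omega_k=\sum_i m_i\gamma_{ik}^2$, where $\gamma_{ik}$ is the $i$-th entry of $\boldsymbol\gamma_k$. Define

$$
\bar\lambda=\frac{\sum_{k=2}^p\omega_k\lambda_k}{\sum_{k=2}^p\omega_k},\qquad V=\sum_{k=2}^p\omega_k(\lambda_k-\bar\lambda)^2 .
$$

Thus $V$ is a weighted variance of the minor eigenvalues. Under isometric growth, where $m_i=1/p$, all the weights equal $1/p$.

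**Theorem 5.3.** *Under $\mathcal H_0$,*

$$
\left|\frac{16}{2^p}\sum_{J\ne\emptyset}\|\boldsymbol\beta_J\|^2\Delta_J^2-V\right|\le3\|\boldsymbol\beta\|_\infty V,
\qquad\text{and hence}\qquad
\frac1{2^p}\sum_{J\ne\emptyset}\sin^2\theta_J\ge\frac{(1-3\|\boldsymbol\beta\|_\infty)V}{16(\lambda_1-\lambda_p)^2}.
$$

*Remark 5.* Suppose that no entry of $\boldsymbol\beta$ is large and each variable is kept with probability $1/2$. Then the root mean square angle is at least a constant multiple of $V^{1/2}/\lambda_1$, however many variables there are.

## 6 Painted turtle carapace data

Table 1 gives the test for each subset of the turtle measurements with at least two variables. The rows for pairs were calculated from the mean vectors and pooled covariance matrix printed by Tsukuda and Matsuura (2026). The first row agrees with their reported value, and the last row is theirs.

**Table 1.** Tests of parallelism for the turtle data ($n=48$). Each statistic is divided by its moment-matching scale factor.

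| Variables | Sample angle | Scaled statistic | $P$-value |
|---|---|---|---|
| length, width | $2.3^\circ$ | 1.4 | 0.23 |
| width, height | $5.2^\circ$ | 3.3 | 0.07 |
| length, height | $8.3^\circ$ | 10.2 | 0.001 |
| all three | $7.9^\circ$ | 11.1 | 0.002 |

At the level $0.05$, significance disappears when either height or length is deleted, although the latter case is borderline. This pattern can hold exactly in a population. Take $\boldsymbol\beta$ to be the observed direction, and use (2) with $\eta=0$, $\kappa=1$, $(a_1,a_2,a_3)=(1,2,1)$, $t=3$, and $\sigma,\tau$ large. Then $\mathcal H_J$ is true for the first two rows and false for the last two.

Conversely, suppose that the three variables did satisfy $\mathcal H_0$, with $\lambda_2>\lambda_3$. By Theorem 3.1, at least two of the three pairs would then violate allometric extension. Disagreement between bivariate and trivariate analyses therefore need not indicate a defect of the test.

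## 7 Concluding remarks

Allometric extension is a property of the chosen set of measurements, unless the minor eigenvalues coincide. We have determined, up to an exponentially small proportion, how many subsets can share it under a bound on the multiplicities, and we have found the form of all nearly extremal covariance matrices.

Two limitations remain. The constant $r_0$ produced by the proof is large, and we do not know whether Corollary 4.4 holds for every $p$. The constant $K$ in Theorem 5.1 is not explicit, and a quantitative version would be needed to let $p$ grow with $n$ in Corollary 5.2.

## References

Bartoletti, S., Flury, B. D., and Nel, D. G. (1999). Allometric extension. *Biometrics*, 55, 1210–1214.

Berner, D. (2011). Size correction in biology: how reliable are approaches based on (common) principal component analysis? *Oecologia*, 166, 961–971.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51, 898–902.

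Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8, 197–211.

Jolicoeur, P. and Mosimann, J. E. (1960). Size and shape variation in the painted turtle: a principal component analysis. *Growth*, 24, 339–354.

Kurata, H., Hoshino, T., and Fujikoshi, Y. (2008). Allometric extension model for conditional distributions. *Journal of Multivariate Analysis*, 99, 1985–1998.

Kwan, M. and Sauermann, L. (2020). An algebraic inverse theorem for the quadratic Littlewood–Offord problem, and an application to Ramsey graphs. *Discrete Analysis*, 2020:12.

Meka, R., Nguyen, O., and Vu, V. (2016). Anti-concentration for polynomials of independent random variables. *Theory of Computing*, 12, Article 11.

Odlyzko, A. M. (1988). On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A*, 47, 124–133.

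Sleijpen, G. L. G., van den Eshof, J., and Smit, P. (2003). Optimal a priori error bounds for the Rayleigh–Ritz method. *Mathematics of Computation*, 72, 677–684.

Tarpey, T. and Ivey, C. T. (2006). Allometric extension for multivariate regression. *Journal of Data Science*, 4, 479–495.

Tsukuda, K. and Matsuura, S. (2026). Hybrid principal component analysis in multivariate allometric regression. arXiv:2606.30994.

## Appendix A Proofs

### A.1 Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** The addition changes $\boldsymbol\Sigma_{JJ}\boldsymbol\beta_J$ by a multiple of $\boldsymbol\beta_J$, which gives the first assertion. For $J\in\mathcal E$, the term $\tau\boldsymbol\beta_J\boldsymbol\beta_J^\top$ raises the eigenvalue belonging to $\boldsymbol\beta_J$ by $\tau\|\boldsymbol\beta_J\|^2$ and leaves the others unchanged. Hence $\mathcal A=\mathcal E$ for large $\tau$. A large $\sigma$ gives positive definiteness. ∎

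**Proof of Theorem 3.1.** Under (c), $\boldsymbol\Sigma=\lambda_p\boldsymbol I_p+(\lambda_1-\lambda_p)\boldsymbol\beta\boldsymbol\beta^\top$, which gives (a). Clearly (a) implies (b) and (d).

Put $M_{ij}=\Sigma_{ij}/(\beta_i\beta_j)$ for $i\ne j$. To deduce (c) under $\mathcal H_0$, it suffices to show that all $M_{ij}$ have a common value $\tau$. Indeed, $\boldsymbol\Sigma-\tau\boldsymbol\beta\boldsymbol\beta^\top$ is then diagonal and has an eigenvector without zero entries, so it is a multiple of $\boldsymbol I_p$.

Assume (b), and let $J=[p]\setminus\{l\}\in\mathcal A$. From

$$
\boldsymbol\Sigma_{JJ}\boldsymbol\beta_J+\boldsymbol\Sigma_{Jl}\beta_l=\lambda_1\boldsymbol\beta_J,
$$

we see that $M_{il}$ has the same value $\tau_l$ for all $i\ne l$. For two such indices, $\tau_l=M_{l'l}=M_{ll'}=\tau_{l'}$. Every pair $\{i,j\}$ contains one of the $p-1$ indices, so (c) follows.

Assume (d), with distinct $m_i$. Let $f$ be the polynomial of degree $k\le p-1$ with $f(m_i)=\Sigma_{ii}$ for all $i$. The condition for the pair $\{i,j\}$ gives $\Sigma_{ii}+m_jM_{ij}=\Sigma_{jj}+m_iM_{ij}$, that is,

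$$
M_{ij}=\frac{f(m_i)-f(m_j)}{m_i-m_j}.
$$

By $\mathcal H_0$, the polynomial

$$
f(x)-xf'(x)+\sum_{j=1}^pm_j\frac{f(x)-f(m_j)}{x-m_j}
$$

equals $\lambda_1$ at $m_1,\dots,m_p$, so it is constant. If $k\ge2$, its coefficient of $x^k$ is $1-k$ times that of $f$, which is a contradiction. Hence $f$ is affine, and (c) follows.

Finally, let $\mathcal F$ be a nonempty family of at most $p-1$ nonempty subsets. Choose $\boldsymbol v\ne\boldsymbol 0$ with $\boldsymbol v_J^\top\boldsymbol\beta_J=0$ for all $J\in\mathcal F$. Such a vector is not parallel to $\boldsymbol\beta$. For large $\tau$, the matrix $\boldsymbol I_p+\boldsymbol v\boldsymbol v^\top+\tau\boldsymbol\beta\boldsymbol\beta^\top$ has $\mathcal F\subset\mathcal A$ and $\lambda_2>1=\lambda_p$, so (a) fails. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 4.1.** For $i\in J$,

$$
\frac{(\boldsymbol\Sigma_{JJ}\boldsymbol\beta_J)_i}{\beta_i}=\sigma+\sum_{j\in J}m_j(\tau+\eta u_j)+u_i\Big(\sum_{j\in J}a_j-t\Big).
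$$

The set $J$ belongs to $\mathcal E$ if and only if this does not depend on $i\in J$. ∎

In the next lemma, (a) is due to Odlyzko (1988) and (b) to Erdős (1945). The proof of (c) uses the Fourier method of Halász (1977).

**Lemma A.1.** *Let $\boldsymbol z$ be uniform on a cube $\{0,1\}^N$, and let $\boldsymbol a\in\mathbb R^N$ have at least $k\ge1$ nonzero entries.*

- *(a) An affine subspace of codimension $j$ has probability at most $2^{-j}$. In particular, an affine function that vanishes on more than half of the cube is identically zero.*
- *(b) For all $t,t'$, we have $\Pr(\boldsymbol a^\top\boldsymbol z=t)\le\rho_k$ and $\Pr(\boldsymbol a^\top\boldsymbol z\in\{t,t'\})\le2\rho_{k+1}$.*
- *(c) An affine subspace of codimension at least two that is contained in $\{\boldsymbol a^\top\boldsymbol z=t\}$ has probability at most $(1/2+\varepsilon_k)\rho_k$, where $\varepsilon_k$ depends only on $k$ and tends to zero.*

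**Proof.** (a) On such a subspace, some $j$ coordinates are functions of the others.

(b) Discard the zero coefficients, and replace $z_i$ by $1-z_i$ where $a_i<0$. Each level set of $\boldsymbol a^\top\boldsymbol z$ is then an antichain in $\{0,1\}^{k'}$ for some $k'\ge k$. By Erdős's extension of Sperner's theorem, a union of $j$ antichains has size at most the sum of the $j$ largest numbers $\binom{k'}{i}$. For $j=1$ and $j=2$, these sums are $2^{k'}\rho_{k'}$ and $2^{k'+1}\rho_{k'+1}$.

(c) We may assume that $k$ is large. The subspace satisfies a second equation $\boldsymbol b^\top\boldsymbol z=t'$, with $\boldsymbol a$ and $\boldsymbol b$ linearly independent. Put $s=\lfloor k^{2/3}\rfloor$.

Suppose first that some nonzero combination of $\boldsymbol a$ and $\boldsymbol b$ has at most $4s$ nonzero entries. Its equation holds with probability at most $1/2$. Conditioning on the coordinates it involves and applying (b) to $\boldsymbol a$ gives the bound $\rho_{k-4s}/2=(1/2+o(1))\rho_k$.

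Otherwise, the vectors $\boldsymbol v_j=(a_j,b_j)^\top$ span $\mathbb R^2$ after any $4s$ of them are deleted. They therefore contain $2s$ disjoint linearly independent pairs $(\boldsymbol g_l,\boldsymbol h_l)$. The probability that both equations hold is the limit, as $T\to\infty$, of the average over $\boldsymbol\xi\in[-T,T]^2$ of

$$
e^{-2\mathrm i(\xi_1t+\xi_2t')}\prod_j\frac{1+e^{2\mathrm i\boldsymbol\xi^\top\boldsymbol v_j}}2 .
$$

By the arithmetic–geometric mean inequality, the modulus of this expression is at most

$$
\prod_{l=1}^{2s}|\cos(\boldsymbol\xi^\top\boldsymbol g_l)\cos(\boldsymbol\xi^\top\boldsymbol h_l)|\le\frac1{2s}\sum_{l=1}^{2s}\cos^{2s}(\boldsymbol\xi^\top\boldsymbol g_l)\cos^{2s}(\boldsymbol\xi^\top\boldsymbol h_l).
$$

Each summand is a trigonometric polynomial, and its constant term is $\rho_{2s}^2$ by linear independence. The probability is thus at most $\rho_{2s}^2=O(k^{-2/3})=o(\rho_k)$. ∎

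**Proof of Theorem 4.2.** Let $J$ be a uniformly random subset of $[p]$, with indicator vector $\boldsymbol z$. All asymptotic notation refers to $r\to\infty$ and is uniform in $p$, $\boldsymbol\beta$, and $\boldsymbol\Sigma$.

*Step 1: $\boldsymbol\Sigma$ is a diagonal matrix plus a matrix of low rank.* Let $h\ge0$ be the largest integer for which there are disjoint sets $R,C$ of size $h$ with $\boldsymbol\Sigma_{RC}$ nonsingular. Condition on the coordinates of $\boldsymbol z$ outside $C$, which determine $S=J\cap R$. If $J\in\mathcal E$ and $S\ne\emptyset$, then

$$
\boldsymbol\zeta^\top\boldsymbol\Sigma_{S,[p]}(\boldsymbol\beta\circ\boldsymbol z)=0\quad\text{for all }\boldsymbol\zeta\perp\boldsymbol\beta_S .
$$

Since $\boldsymbol\Sigma_{SC}$ has full row rank, these are $|S|-1$ independent affine equations in $\boldsymbol z_C$. By Lemma A.1(a),

$$
0.9\rho_r\le\Pr(J\in\mathcal E)\le\mathrm E[2^{1-|S|}]=2(3/4)^h .
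$$

Hence $h=O(\log r)$.

For distinct $i,j\notin R\cup C$, the matrix $\boldsymbol\Sigma_{R\cup\{i\},C\cup\{j\}}$ is singular, so $\Sigma_{ij}=\boldsymbol\Sigma_{iC}\boldsymbol\Sigma_{RC}^{-1}\boldsymbol\Sigma_{Rj}$. The right-hand side is read as zero if $h=0$. Choose $\boldsymbol D=\mathrm{diag}(D_1,\dots,D_p)$ so that the entries of $\boldsymbol L=\boldsymbol\Sigma-\boldsymbol D$ are given by this expression also for $i=j\notin R\cup C$.

The matrix $\boldsymbol L$ is symmetric. Deleting $2h$ rows and $2h$ columns leaves rank at most $h$, so $\mathrm{rank}(\boldsymbol L)\le5h$. Assumption 1 says that $\mathrm{rank}(\boldsymbol\Sigma-\lambda\boldsymbol I_p)\ge r$ for every $\lambda$. Therefore

$$
|\{i:D_i\ne\lambda\}|\ge r-5h\quad\text{for every }\lambda\in\mathbb R. \tag{4}
$$

Define affine functions on $\mathbb R^p$ by

$$
\ell_i(\boldsymbol x)=D_i+\beta_i^{-1}\sum_jL_{ij}\beta_jx_j .
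$$

A nonempty $J$ belongs to $\mathcal E$ if and only if $\ell_i(\boldsymbol z)$ has the same value for all $i\in J$.

*Step 2: the equations extend to almost all indices outside $J$.* Let $\mathcal U$ be the span of $\boldsymbol\beta$, $\boldsymbol D\boldsymbol\beta$, and the columns of $\boldsymbol L$. Its dimension $d$ is at most $5h+2$. Write

$$
\mathcal U=\{(\boldsymbol\psi_i^\top\boldsymbol\xi)_{i\in[p]}:\boldsymbol\xi\in\mathbb R^d\}.
$$

Each $\boldsymbol\psi_i$ is nonzero, because $\boldsymbol\beta\in\mathcal U$. Choose disjoint index sets $B_1,B_2,\dots$ successively, so that the vectors indexed by $B_j$ form a basis of

$$
\mathcal V_j=\mathrm{span}\{\boldsymbol\psi_i:i\notin B_1\cup\dots\cup B_{j-1}\}.
$$

Put $s=\lceil r^{1/2}\rceil$. The spaces $\mathcal V_j$ decrease strictly at most $d$ times. Hence $\mathcal V_j$ equals a fixed space $\mathcal V$ throughout one of the first $d+1$ blocks of $s$ consecutive indices. Let $W$ be the union of the sets $B_j$ preceding that block. Then $|W|\le d^2s=o(r)$. The vectors indexed by $W^c=[p]\setminus W$ span $\mathcal V$ and contain $s$ disjoint bases of it.

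Reveal $J$ on these bases one at a time. Before revealing a basis, designate one of its vectors, choosing it outside the span of the vectors retained so far whenever that is possible. The designated vectors are retained independently with probability $1/2$, and $d$ successes suffice to span $\mathcal V$. Thus $\{\boldsymbol\psi_i:i\in J\setminus W\}$ spans $\mathcal V$, except on an event of probability at most

$$
(s+1)^d2^{-s}=o(\rho_r).
$$

Suppose that these vectors span $\mathcal V$ and that $J\in\mathcal E$, with eigenvalue $\lambda$. The vector

$$
(\beta_i\{\ell_i(\boldsymbol z)-\lambda\})_{i\in[p]}=\boldsymbol D\boldsymbol\beta+\boldsymbol L(\boldsymbol\beta\circ\boldsymbol z)-\lambda\boldsymbol\beta
$$

lies in $\mathcal U$ and vanishes on $J$. It therefore vanishes on all of $W^c$ as well.

For $S\subset W$, let $\mathcal X_S$ be the set of **real** vectors $\boldsymbol x$ such that $\boldsymbol x_W$ is the indicator of $S$ and $\ell_i(\boldsymbol x)$ has a common value $\lambda(\boldsymbol x)$ for $i\in S\cup W^c$. We regard $\mathcal X_S$ as an affine subspace of $\mathbb R^{W^c}$, possibly empty. We have shown that

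$$
0.9\rho_r\le2^{-|W|}\sum_{S\subset W}\Pr(\boldsymbol z\in\mathcal X_S\mid J\cap W=S)+o(\rho_r). \tag{5}
$$

*Step 3: symmetry gives an equation with many nonzero coefficients.* Put $r'=r-5h-|W|=(1-o(1))r$. We claim that every nonempty $\mathcal X_S$ lies in a hyperplane of $\mathbb R^{W^c}$ whose equation has at least $r'$ nonzero coefficients.

Any $\boldsymbol x,\boldsymbol x'\in\mathcal X_S$ are supported in $S\cup W^c$. Evaluating $(\boldsymbol\beta\circ\boldsymbol x')^\top\boldsymbol L(\boldsymbol\beta\circ\boldsymbol x)$ in two ways therefore gives

$$
\sum_im_ix'_i\{\lambda(\boldsymbol x)-D_i\}=\sum_im_ix_i\{\lambda(\boldsymbol x')-D_i\}. \tag{6}
$$

If $\sum_im_ix_i$ is constant on $\mathcal X_S$, the claim holds, since every $m_i$ is positive. Otherwise, this affine function takes every real value on $\mathcal X_S$, and we fix $\boldsymbol x'\in\mathcal X_S$ with $\sum_im_ix_i'=0$. The left-hand side of (6) is then independent of $\boldsymbol x$. By (4), at least $r'$ of the coefficients $m_i\{\lambda(\boldsymbol x')-D_i\}$ with $i\in W^c$ are nonzero. This proves the claim.

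Call $S$ *good* if $\mathcal X_S$ is a hyperplane, and let $b$ be the proportion of subsets of $W$ that are not good. By the claim, if $S$ is not good, then $\mathcal X_S$ is empty or has codimension at least two. Parts (b) and (c) of Lemma A.1 turn (5) into

$$
0.9\rho_r\le(1-b/2+o(1))\rho_r .
$$

Consequently, $b<1/4$ once $r$ exceeds an absolute constant.

*Step 4: recovery of the matrix.* Fix $i_0\in W^c$, and put $f_i=\ell_i-\ell_{i_0}$. For $i\in S\cup W^c$, the function $f_i$ vanishes on $\mathcal X_S$.

Some $f_{i_1}$ with $i_1\in W^c$ depends on $\boldsymbol x_{W^c}$. Otherwise, each $f_i$ with $i\in W^c$ would be an affine function of $\boldsymbol x_W$ vanishing at all good $S$, and hence identically zero by Lemma A.1(a). Evaluating at $\boldsymbol x=\boldsymbol 0$ would give $D_i=D_{i_0}$ for all $i\in W^c$, contrary to (4).

Write $f_{i_1}(\boldsymbol x)=\boldsymbol a^\top\boldsymbol x-t$, where $\boldsymbol a\ne\boldsymbol 0$. Fix $\boldsymbol x_W$ at the indicator of a good $S$. Then $\mathcal X_S$ is exactly the zero set of $f_{i_1}$, so each $f_i$ with $i\in S\cup W^c$ is a multiple $u_if_{i_1}$ as a function of $\boldsymbol x_{W^c}$. The multiplier $u_i$ is determined by the coefficients of $\boldsymbol x_{W^c}$ and thus does not depend on $S$. Since $b<1/4$, every $i\in W$ lies in some good $S$. Hence $u_i$ is defined for all $i$, and $f_i-u_if_{i_1}$ depends only on $\boldsymbol x_W$. There are two cases.

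- If $i\in W^c$, this function vanishes at all good $S$, so it is identically zero.
- If $i\in W$, it vanishes at all good $S\ni i$. These are more than half of the sets containing $i$, so the function equals $e_i(x_i-1)$ for some constant $e_i$. Replace $L_{ii}$ by $L_{ii}-e_i$ and $D_i$ by $D_i+e_i$. This subtracts $e_i(x_i-1)$ from $\ell_i$ and changes neither $\boldsymbol\Sigma$ nor any other $\ell_j$.

After these replacements, $\boldsymbol L$ is still symmetric, and

$$
\ell_i(\boldsymbol x)=\ell_{i_0}(\boldsymbol x)+u_i(\boldsymbol a^\top\boldsymbol x-t)\quad\text{for all }i\in[p],\ \boldsymbol x\in\mathbb R^p .
$$

Comparing coefficients, with $M_{ij}=L_{ij}/(\beta_i\beta_j)$, we obtain

$$
D_i=D_{i_0}-tu_i,\qquad M_{ij}=M_{i_0j}+u_ia_j/m_j .
$$

The vector $\boldsymbol u$ is nonconstant, since $u_{i_0}=0$ and $u_{i_1}=1$. The symmetric matrix $(M_{ij})$ has all its columns in $\mathrm{span}\{\boldsymbol 1_p,\boldsymbol u\}$, so $M_{ij}=\tau+\eta(u_i+u_j)+\kappa u_iu_j$ for some $\tau,\eta,\kappa$. Subtracting row $i_0$ from row $i_1$ gives $a_j=m_j(\eta+\kappa u_j)$, and hence $(\eta,\kappa)\ne(0,0)$. This is (2) with $\sigma=D_{i_0}$. ∎

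**Proof of Theorem 4.3.** For $r\ge10$, we have $0.9\rho_r\le\rho_{r+1}$. By Theorem 4.2, it therefore suffices to prove the upper bounds for matrices of the form (2).

Suppose that $\boldsymbol u$ takes the value $u_*$ on a set $C$. Every nonzero vector supported in $C$ and orthogonal to $\boldsymbol\beta$ is an eigenvector with eigenvalue $\sigma-tu_*$. Hence every level set of $\boldsymbol u$ has at most $\nu+1$ elements. Since $(2^k-1)/k$ increases with $k$, the number of nonempty sets on which $\boldsymbol u$ is constant is at most $p(2^{\nu+1}-1)/(\nu+1)$. By Lemma 4.1, it remains to count the solutions of $\sum_{j\in J}a_j=t$. The set $Z=\{j:a_j=0\}$ is empty or a level set of $\boldsymbol u$.

(i) At least $p-\nu-1=r-1$ of the $a_j$ are nonzero, and Lemma A.1(b) applies.

(ii) Since $[p]\in\mathcal E$ and $\boldsymbol u$ is nonconstant, $\sum_ja_j=t$. Moreover, $t\ne0$, because otherwise $\mathrm{rank}(\boldsymbol\Sigma-\sigma\boldsymbol I_p)\le2<r$.

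We show that $|Z|\le\nu$. If $Z\ne\emptyset$, then $\kappa\ne0$. Replacing $u_j$ by $u_j+\eta/\kappa$ and adjusting $\sigma$ and $\tau$, we may assume $\eta=0$ without changing $\boldsymbol a$ or $t$. Then

$$
\boldsymbol\Sigma=\sigma\boldsymbol I_p+\tau\boldsymbol\beta\boldsymbol\beta^\top+\boldsymbol G,\qquad
\boldsymbol G=\kappa\boldsymbol v\boldsymbol v^\top-t\,\mathrm{diag}(\boldsymbol u),\qquad\boldsymbol v=\boldsymbol u\circ\boldsymbol\beta. \tag{7}
$$

The matrix $\boldsymbol G$ annihilates every vector supported in $Z$, and $\boldsymbol G\boldsymbol\beta=(\sum_ja_j-t)\boldsymbol v=\boldsymbol 0$. As $Z\ne[p]$, its kernel has dimension at least $|Z|+1$. Intersecting the kernel with $\boldsymbol\beta^\perp$ shows that the eigenvalue $\sigma$ has multiplicity at least $|Z|$. Thus $|Z|\le\nu$, and at least $r$ of the $a_j$ are nonzero.

Complementation is a bijection between the subsets with sum $t$ and those with sum $0$. Since $t\ne0$, the second bound in Lemma A.1(b) shows that each of these families has at most $2^p\rho_{r+1}$ members.

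*Attainment.* We use (7) with $\kappa=1$, $t\ne0$, and $u_j=a_j/m_j$, where $a_j\in\{-1,1\}$ for $j\le k$ and $a_j=0$ for $j>k$. The matrix $\boldsymbol G$ vanishes outside its leading $k\times k$ block $\boldsymbol G_0$. This block is a diagonal matrix with distinct entries, perturbed by the outer product of a vector without zero entries. Its eigenvalues are therefore simple, by strict interlacing. Solving $\boldsymbol G_0\boldsymbol x=\boldsymbol 0$ shows that $\boldsymbol x$ must be a multiple of $\boldsymbol\beta_{[k]}$, so $\boldsymbol G_0$ is singular if and only if $\sum_ja_j=t$.

For (ii), let $k$ be the odd member of $\{r,r+1\}$. Take $(k+1)/2$ coefficients equal to $1$, take $(k-1)/2$ equal to $-1$, and let $t=1$. Then $\boldsymbol G\boldsymbol\beta=\boldsymbol 0$. On $\boldsymbol\beta^\perp$, the eigenvalue zero of $\boldsymbol G$ has multiplicity $p-k\le\nu$, and the other eigenvalues are simple. For large $\sigma$ and $\tau$, both $\mathcal H_0$ and Assumption 1 hold. Lemmas 2.1 and 4.1 and Vandermonde's identity give

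$$
|\mathcal A|\ge2^{p-k}\binom{k}{(k+1)/2}=2^p\rho_{r+1}.
$$

For (i), take $k=r-1$, $a_1=\dots=a_k=1$, and $t=\lfloor k/2\rfloor$. Then $\boldsymbol G_0$ is nonsingular. Let $\mathcal K$ be the $\nu$-dimensional space of vectors that vanish on $[k]$ and are orthogonal to $\boldsymbol\beta$. For $\tau\ne0$, it is the kernel of $\boldsymbol G+\tau\boldsymbol\beta\boldsymbol\beta^\top$. Indeed, for a null vector $\boldsymbol x$, the last coordinate of the equation gives $\boldsymbol\beta^\top\boldsymbol x=0$, and then $\boldsymbol G\boldsymbol x=\boldsymbol 0$.

On the invariant space $\mathcal K^\perp$, the matrix $\boldsymbol G$ has simple eigenvalues, namely those of $\boldsymbol G_0$ and zero. The discriminant of the characteristic polynomial of $\boldsymbol G+\tau\boldsymbol\beta\boldsymbol\beta^\top$ on $\mathcal K^\perp$ is thus a nonzero polynomial in $\tau$. Hence Assumption 1 holds for all large $\tau$. For large $\sigma$ and $\tau$, Lemmas 2.1 and 4.1 give $|\mathcal A|\ge2^p\rho_{r-1}$. ∎

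### A.3 Proofs for Section 5

**Proof of Theorem 5.1.** For a nonempty family $\mathcal F$ of subsets, $\max_{J\in\mathcal F}\Delta_J$ is a seminorm on the symmetric matrices. Its kernel is $\{\boldsymbol\Sigma^*:\mathcal F\subset\mathcal E(\boldsymbol\Sigma^*)\}$. Norms on the quotient by this kernel are equivalent, and there are finitely many families. Hence there is $C=C(\boldsymbol\beta)>0$ such that, for every $\boldsymbol\Sigma$ and $\mathcal F$, some symmetric $\boldsymbol\Sigma^*$ satisfies

$$
\mathcal F\subset\mathcal E(\boldsymbol\Sigma^*),\qquad\|\boldsymbol\Sigma-\boldsymbol\Sigma^*\|_{\mathrm{op}}\le C\max_{J\in\mathcal F}\Delta_J .
$$

Put $K=1/(2C)$ and $\mathcal F=\{J\ne\emptyset:\Delta_J<K\delta_\nu\}$. By (1), every exception belongs to $\mathcal F$. If $\mathcal F$ is nonempty, then $\delta_\nu>0$ and $\|\boldsymbol\Sigma-\boldsymbol\Sigma^*\|_{\mathrm{op}}<\delta_\nu/2$. By Weyl's inequality, $\boldsymbol\Sigma^*$ satisfies Assumption 1, so Theorem 4.3(i) gives $|\mathcal F|\le N_1$. Under $\mathcal H_0$, we have $[p]\in\mathcal F$, and Theorem 4.3(ii) applies. ∎

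**Proof of Corollary 5.2.** (i) Divided by $n$, the residual and regression sum-of-squares matrices for $J$ differ by $O_P(n^{-1/2})$ from $\boldsymbol\Sigma_{JJ}$ and $n^{-1}\|\boldsymbol X_n\boldsymbol\alpha\|^2\boldsymbol\beta_J\boldsymbol\beta_J^\top$, respectively. The leading eigenvalue gaps of the latter two matrices have positive limits. By the Davis–Kahan theorem, the angle between the two sample eigenvectors is $\theta_J+O_P(n^{-1/2})$. Hence

$$
T_{n,J}^{1/2}\ge n^{1/2}\sin\theta_J-O_P(1).
$$

The weights in (3) converge in probability to finite limits, so the critical value is $O_P(1)$. There are finitely many subsets and $\lambda_1-\lambda_p$ is bounded, so Theorem 5.1 gives the assertion.

(ii) Let $\boldsymbol\Sigma_\infty=\lambda_p\boldsymbol I_p+(\lambda_1-\lambda_p)\boldsymbol\beta\boldsymbol\beta^\top$, for which every $\mathcal H_J$ holds. Theorem 4.2(i) of Tsukuda and Matsuura (2026) states that the rejection probability tends to $\alpha_0$ under the null hypothesis, for a fixed covariance matrix and a design as in Assumption 2. Their sign convention gives the same statistic as ours with probability tending to one. Since $\|\boldsymbol\Sigma-\boldsymbol\Sigma_\infty\|_{\mathrm{op}}=\lambda_2-\lambda_p$, the Kullback–Leibler divergence between the two laws of the sample is $O(n(\lambda_2-\lambda_p)^2)=o(1)$. Pinsker's inequality transfers the limit to $\boldsymbol\Sigma$. ∎

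**Proof of Theorem 5.3.** By Lemma 2.1, $\Delta_J$ can be computed from

$$
\boldsymbol F=\sum_{k=2}^p(\lambda_k-\bar\lambda)\boldsymbol\gamma_k\boldsymbol\gamma_k^\top .
$$

This matrix satisfies

$$
\boldsymbol F\boldsymbol\beta=\boldsymbol 0,\qquad\sum_im_iF_{ii}=0,\qquad\sum_{i,j}m_iF_{ij}^2=V. \tag{8}
$$

Put $g_{ijl}=\beta_l(\beta_jF_{il}-\beta_iF_{jl})$, so that $\sum_lg_{ijl}=0$. Let $J$ be a uniformly random subset with indicator $\boldsymbol z$, and set $Q=\|\boldsymbol\beta_J\|^2\Delta_J^2$, with $Q=0$ for $J=\emptyset$. Lagrange's identity gives

$$
Q=\sum_{i<j}z_iz_j\Big(\sum_lg_{ijl}z_l\Big)^2 .
$$

Given $z_i=z_j=1$, the inner sum has mean $(g_{iji}+g_{ijj})/2$ and variance $\sum_{l\ne i,j}g_{ijl}^2/4$. Therefore

$$
16\,\mathrm E[Q]=\sum_l\sum_{i<j}g_{ijl}^2+\sum_{i,j}g_{iji}g_{ijj}.
$$

By Lagrange's identity and (8), the first term equals $V$. Expanding the second term and using (8), we obtain

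$$
16\,\mathrm E[Q]-V=2\sum_{i,j}(\beta_iF_{ii}m_j)(\beta_jF_{ij})-\sum_{i,j}m_im_jF_{ij}^2 .
$$

By the Cauchy–Schwarz inequality, the first sum has absolute value at most

$$
\Big(\sum_im_iF_{ii}^2\sum_jm_j^2\Big)^{1/2}V^{1/2}\le\|\boldsymbol\beta\|_\infty V .
$$

The second sum lies between $0$ and $\|\boldsymbol\beta\|_\infty^2V\le\|\boldsymbol\beta\|_\infty V$. This proves the first inequality of the theorem. The second follows from (1) and $\|\boldsymbol\beta_J\|\le1$. ∎
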